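\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3.3cm]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}~}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\title[Well-Posedness of Generative Flows by Resampling]{A Short Proof of Well-Posedness for Generative Flows in Function Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setcounter{tocdepth}{1}

\begin{abstract}
Chen and Vanden-Eijnden proved that the sampling ODE of a stochastic interpolant on a Hilbert space is well posed and has the marginals of the interpolant, for a class of Gaussian targets and for targets bounded in the Cameron--Martin norm of the noise. Their proof passes through the continuity equation and the superposition principle in infinite dimensions. We give a short proof that needs neither and takes no derivative in space. The Gaussian flow is explicit. For bounded targets we compare Euler's scheme, which moves by the posterior mean, with the resampling chain of Shaul et al., which moves by a posterior sample. The chain has exactly the required marginals, and a one-step variance estimate keeps it close to Euler's scheme in the Cameron--Martin norm. Beyond basic measure theory, we use only the Cameron--Martin formula and the Picard--Lindel\"of theorem.
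\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

\subsection{Context}
Flow matching, rectified flows, and stochastic interpolants \cite{lipman,liu,albergo} join a noise sample to a data sample by a random path $I_t$, and then sample by solving an ODE whose drift is the conditional mean velocity of that path. Two facts are needed to justify the method: the ODE must have a unique solution, and this solution must have the law of $I_t$ at each time.

For function-valued data, Chen and Vanden-Eijnden establish both facts in \cite[Proposition~3.5]{CV}, the well-posedness result in which their function-space analysis culminates. The second fact is the harder one. They show that the laws of $I_t$ solve a weak continuity equation, and then invoke the superposition principle \cite{AGS,AT}, which lifts a solution of that equation to a measure on integral curves. The purpose of this paper is to prove their result directly.

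\subsection{This work}
We first rescale space and time so that the interpolant becomes the ray $z+sx_1$, where $z$ is the noise and $x_1$ the data. The proof then has three parts.

\begin{itemize}
\item \textbf{An explicit flow for Gaussian targets} (Section~\ref{sec-gauss}): The ODE is solved mode by mode, and the marginals are read off from the solution.

\item \textbf{A posterior defined at every point} (Section~\ref{sec-post}): For bounded targets, a comparison of odds shows that the posterior mean is Lipschitz in Cameron--Martin directions, from every base point. This replaces the covariance formula of \cite{CV} and its second application to a tilted prior.

\item \textbf{Marginals by resampling} (Section~\ref{sec-resample}): A single mean-square recursion identifies the law of the flow. This is the main simplification. It replaces the cylindrical test functions, the continuity equation, and the superposition principle.
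\end{itemize}

The outcome is Proposition~\ref{prop-main}, which contains the full statement of \cite[Proposition~3.5]{CV}. It also drops the bound on the covariance ratio assumed there in the Gaussian case, and it reaches the terminal time.

\subsection{Related work}

\subsubsection{Generative models in function space}
Flow matching was extended to function space in \cite{kerrigan}. Zhang and Scott \cite{ZS} prove marginal preservation on a Hilbert space when the ODE is assumed to be well posed with a continuous solution map, and Shikhman \cite[Theorem~4.4]{shikhman} does so for drifts that are Lipschitz in the ambient norm. Both rely on the superposition principle, as \cite{CV} does. On $\bR^d$ one can instead prove uniqueness for the continuity equation by duality \cite[Section~8.1]{AGS}, which involves differentiating a flow in its initial condition.

The bounded Cameron--Martin setting, the Bayes formula in that setting, and the idea of deriving a Lipschitz estimate from bounds on likelihood ratios are due to Pidstrigach, Marzouk, Reich, and Wang \cite{PMRW}. The constant in our estimate is the one found in \cite{CV}, from which we also take the idea of solving the ODE on a translate of the Cameron--Martin space.

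\subsubsection{Resampling and stochastic Euler schemes}
Up to rescaling and the choice of time grid, our chain is the Difference Transition Matching sampler of Shaul, Singer, Gat, and Lipman \cite{TM}, who point out that it leads to the flow matching velocity without the continuity equation. Their convergence theorem \cite[Appendix~C]{TM} is set in $\bR^d$, assumes a drift that is Lipschitz in space and time, and concerns a time window that shrinks to zero. Cavagnari, Savar\'e, and Sodini \cite{CSS} develop a general convergence theory for stochastic Euler schemes under dissipativity assumptions. The recursion we use is the familiar one from stochastic approximation \cite{RM}.

What we add is the observation that, after rescaling, the chain and Euler's scheme stay in the same translate of the Cameron--Martin space. The recursion therefore closes in the Cameron--Martin norm over the whole time interval, although the drift can be discontinuous in the ambient norm. No result from the works in this subsection is used in the proofs.

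\section{Preliminaries and a Change of Variables}

\subsection{Stochastic interpolants on a Hilbert space}
Let $H$ be a real separable Hilbert space and $\gamma=\sfN(0,C_0)$ a Gaussian measure on it. Take independent $z\sim\gamma$ and $x_1\sim\mu^*$ with $\bE\|x_1\|_H^2<\infty$. The schedules $\alpha,\beta\in C^1([0,1])$ satisfy $\alpha_0=\beta_1=1$, $\alpha_1=\beta_0=0$, and $\dot\alpha_t<0<\dot\beta_t$ on $(0,1)$. Put
\[
I_t=\alpha_tz+\beta_tx_1,\qquad \mu_t=\Law(I_t),\qquad b_t(x)=\bE[\dot I_t\mid I_t=x].
\]
A \emph{strong solution} of the sampling ODE from $a\in H$ is a continuous curve in $H$ with
\begin{equation}\label{eq-ode}
X_t=a+\int_0^tb_r(X_r)\,\rd r,
\end{equation}
the integral being a Bochner integral. As in \cite{CV}, the drift means a specific regular version of the conditional expectation: the linear one for Gaussian targets, and the one given by Bayes' formula for bounded targets. Both are constructed below.

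\subsection{Reduction to a ray}\label{sec-ray}
We use a rescaling of the kind common for diffusion samplers \cite{ddim,karras}. The function $s(t)=\beta_t/\alpha_t$ is an increasing $C^1$ bijection from $[0,1)$ to $[0,\infty)$. Define
\[
J_s=z+sx_1,\qquad M_s(x)=\bE[x_1\mid J_s=x].
\]
Differentiating $I_t=\alpha_tJ_{s(t)}$ in $t$ and conditioning gives
\[
b_t(x)=\frac{\dot\alpha_t}{\alpha_t}\,x+\alpha_t\,\dot s(t)\,M_{s(t)}(x/\alpha_t),\qquad 0\le t<1,
\]
so a version of $M$ determines a version of $b$. Fix $\delta\in(0,1)$ and let $S=s(1-\delta)$. By the product rule and substitution, $X_t=\alpha_tY_{s(t)}$ solves \eqref{eq-ode} on $[0,1-\delta]$ if and only if
\begin{equation}\label{eq-ray}
Y_s=a+\int_0^sM_r(Y_r)\,\rd r,\qquad 0\le s\le S.
\end{equation}
It is therefore enough to show that \eqref{eq-ray} has a unique solution $Y_s(a)$, and that $Y_s(z)$ has the law of $J_s$.

\section{The Flow for Gaussian and General Target Measures}

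Throughout, $\{e_j\}$ is an orthonormal basis of $(\ker C_0)^\perp$ with $C_0e_j=c_0(j)e_j$, and we write $x^j=\langle x,e_j\rangle_H$.

\subsection{Gaussian targets}\label{sec-gauss}
When the two covariances share an eigenbasis, the modes evolve separately.

\begin{proposition}\label{prop-gauss}
Let $\mu^*=\sfN(0,C_1)$. Suppose that $\{e_j\}$ is a basis of $H$ and $C_1e_j=c_1(j)e_j$, and put $\lambda_j=c_1(j)/c_0(j)$. Whenever $\sum_j\lambda_j(a^j)^2<\infty$, equation \eqref{eq-ray} has the unique solution
\begin{equation}\label{eq-gauss}
Y_s(a)=\sum_j\sqrt{1+s^2\lambda_j}\;a^je_j.
\end{equation}
The condition holds for $\gamma$-a.e.\ $a$, and for every $a$ if $\sup_j\lambda_j<\infty$. Moreover, $\Law(Y_s(z))=\Law(J_s)$.
\end{proposition}

The computation is given in Appendix~\ref{app-gauss}.

\subsection{General targets and the posterior mean}\label{sec-post}
The Cameron--Martin space $V=C_0^{1/2}(H)$ is a separable Hilbert space with inner product
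\begin{equation}\label{eq-V}
\langle x,y\rangle_V=\sum_j\frac{x^jy^j}{c_0(j)}.
\end{equation}
It embeds continuously in $H$, and its Borel sets are the Borel sets of $H$ that it contains.

\begin{proposition}\label{prop-post}
Suppose that $x_1\in V$ and $\|x_1\|_V\le R$ almost surely. For $s\ge0$, the conditional law of $x_1$ given $J_s=x$ has a version $\pi_s(x,\rd y)$ that is defined for every $x\in H$, Borel in $x$, and carried by $\{\|y\|_V\le R\}$. Its mean $M_s(x)\in V$ is continuous in $s$ and satisfies
\begin{equation}\label{eq-lip}
\|M_s(x+v)-M_s(x)\|_V\le sR^2\|v\|_V\qquad\text{for all }x\in H,\ v\in V.
\end{equation}
\end{proposition}

See Appendix~\ref{app-post} for the proof. Since $\bE[x_1\mid I_t=x]=M_{s(t)}(x/\alpha_t)$, this also recovers the denoiser bounds of \cite[Proposition~3.4]{CV}.

\begin{remark}
The norm in \eqref{eq-lip} cannot be replaced by that of $H$. If $x_1=\pm y$ with equal probabilities, then $M_s(x)=y\tanh(s\langle x,y\rangle_V)$ for $x\in V$. For $s>0$ and $y\in V\setminus C_0(H)$, this function is discontinuous in the $H$-norm. We must therefore compare only points whose difference lies in $V$.
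\end{remark}

\subsection{Marginals via resampling}\label{sec-resample}
Remain in the setting of Proposition~\ref{prop-post}. For $n\ge1$, let $h=S/n$ and $s_k=kh$. Starting from the same noise $U_0=Z_0=z$, define
\begin{equation}\label{eq-schemes}
U_{k+1}=U_k+hM_{s_k}(U_k),\qquad Z_{k+1}=Z_k+h\,\xi_k,
\end{equation}
where, given $Z_0,\dots,Z_k$, the vector $\xi_k$ is drawn from $\pi_{s_k}(Z_k,\cdot)$. The first recursion is Euler's scheme for \eqref{eq-ray}. The second uses a sample of the posterior in place of its mean.

\begin{proposition}\label{prop-couple}
We have $\Law(Z_n)=\Law(J_S)$ and
\[
\bE\|Z_n-U_n\|_V^2\le\frac{S^2R^2e^{2S^2R^2}}{n}.
\]
\end{proposition}

Redrawing $x_1$ from its posterior leaves the joint law of $(J_s,x_1)$ unchanged, so the chain makes no error in law. Its fluctuations around the mean are $n$ conditionally centered terms of size $h$, whose variances add up to $O(1/n)$. Appendix~\ref{app-couple} writes this out. Since Euler's scheme converges to the flow, we obtain the main result.

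\begin{proposition}[Well-posedness and marginals]\label{prop-main}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\mu^*$ is Gaussian as in Proposition~\ref{prop-gauss};
\item[(b)] $x_1\in V$ and $\|x_1\|_V\le R$ almost surely.
\end{itemize}
Then for $\gamma$-a.e.\ $a$ and every $\delta\in(0,1)$, equation \eqref{eq-ode} has exactly one strong solution on $[0,1-\delta]$. If $X_0\sim\gamma$, then $\Law(X_t)=\mu_t$ for all $t\in[0,1-\delta]$.

In addition, existence and uniqueness hold for every $a\in H$ in case \textup{(b)}, and in case \textup{(a)} when $C_1C_0^{-1}$ is bounded. In all cases, the solution with $X_0\sim\gamma$ extends almost surely to $t=1$, and $X_1\sim\mu^*$.
\end{proposition}

The first paragraph, with $C_1C_0^{-1}$ bounded in case (a), is \cite[Proposition~3.5]{CV}. The proof is completed in Appendix~\ref{app-main}.

\section{Conclusions}
The sampling ODE has the marginals of the interpolant because its Euler scheme stays close to a chain that has those marginals exactly. Only the increments of the two schemes need to lie in the Cameron--Martin space. The rough initial noise is common to both and cancels in their difference, so the comparison is no harder in function space than on the real line.

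The bound in Proposition~\ref{prop-couple} grows exponentially in $S^2R^2$ and is not meant as a practical step count. Likewise, well-posedness for unbounded $C_1C_0^{-1}$ does not remove the ill-conditioning near $t=0$ that \cite{CV} identifies for noise smoother than the data.

\appendix

\section{Proof for Gaussian Targets}\label{app-gauss}

\begin{proof}[Proof of Proposition~\ref{prop-gauss}]
Let $g_j(s)=\sqrt{1+s^2\lambda_j}$. The Gaussian pairs $(x_1^j,J_s^j)$ are independent for different $j$, so scalar regression shows that $M_s$ is the diagonal operator with entries
\[
\frac{s\,c_1(j)}{c_0(j)+s^2c_1(j)}=\frac{g_j'(s)}{g_j(s)}.
\]
These vanish at $s=0$ and are at most $1/s$ otherwise, so $M_s$ is defined on all of $H$. Each coordinate of a solution of \eqref{eq-ray} obeys a scalar linear ODE, which forces $Y_s^j=g_j(s)a^j$. This proves uniqueness.

Since $0\le g_j'\le\sqrt{\lambda_j}$, dominated convergence shows that \eqref{eq-gauss} is a $C^1$ curve in $H$ when $\sum_j\lambda_j(a^j)^2<\infty$, and it then solves \eqref{eq-ray}. The sum is finite for every $a$ if the $\lambda_j$ are bounded. In general it is finite for $\gamma$-a.e.\ $a$, because $\bE\sum_j\lambda_j(z^j)^2=\operatorname{tr}C_1<\infty$. Finally, both $Y_s(z)$ and $J_s$ have independent centered Gaussian coordinates with variances $c_0(j)+s^2c_1(j)$.
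\end{proof}

\section{Proofs for General Targets}

\subsection{Proof of Proposition~\ref{prop-post}}\label{app-post}
For $x\in H$ and $y\in V$, let $\ell(x,y)$ be the sum of the series \eqref{eq-V} if it converges, and $+\infty$ otherwise. This function is jointly Borel, and
\begin{equation}\label{eq-shift}
\ell(x+v,y)=\ell(x,y)+\langle v,y\rangle_V\qquad\text{for all }v\in V.
\end{equation}
We use the Cameron--Martin formula in the following form \cite[Section~2.4]{bogachev}: for each $y\in V$ and $s\ge0$, we have $\ell(z,y)\sim\sfN(0,\|y\|_V^2)$, and the law of $z+sy$ has density
\[
\rho_s(x,y)=\exp\big(s\,\ell(x,y)-\tfrac12s^2\|y\|_V^2\big)
\]
with respect to $\gamma(\rd x)$.

\step{Step 1: the posterior.}
Let $G$ be the Borel set of $x\in H$ such that $\int e^{k|\ell(x,y)|}\mu^*(\rd y)<\infty$ for all integers $k\ge1$. Since $\bE e^{k|\ell(z,x_1)|}\le2e^{k^2R^2/2}$, Tonelli's theorem gives $\gamma(G)=1$. By \eqref{eq-shift} and $|\langle v,y\rangle_V|\le R\|v\|_V$, both $G$ and its complement are invariant under translation by $V$. Define
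\[
\pi_s(x,\rd y)=\frac{\rho_s(x,y)\,\mu^*(\rd y)}{\int\rho_s(x,y')\,\mu^*(\rd y')}\quad\text{for }x\in G,
\qquad \pi_s(x,\cdot)=\mu^*\quad\text{for }x\notin G.
\]
The pair $(J_s,x_1)$ has law $\rho_s(x,y)\gamma(\rd x)\mu^*(\rd y)$, so $\pi_s$ is a conditional law of $x_1$ given $J_s$. Its mean is continuous in $s$ by dominated convergence, because $\rho_s\le e^{k|\ell|}$ for $s\le k$.

\step{Step 2: the Lipschitz bound.}
If $x\notin G$, the left side of \eqref{eq-lip} is zero. Let $x\in G$ and $\varepsilon=sR\|v\|_V$. By \eqref{eq-shift}, we obtain $\pi_s(x+v,\cdot)$ from $\pi_s(x,\cdot)$ by multiplying by $e^{s\langle v,y\rangle_V}\in[e^{-\varepsilon},e^{\varepsilon}]$ and normalizing. This preserves the probabilities $0$ and $1$, and it changes the log-odds $\log\frac{p}{1-p}$ of any other event by at most $2\varepsilon$. The log-odds function has slope at least $4$, so no probability changes by more than $\varepsilon/2$. Hence the positive and negative parts of $\pi_s(x+v,\cdot)-\pi_s(x,\cdot)$ each have mass at most $\varepsilon/2$. Integrating $y$ against this difference gives a vector of $V$-norm at most $R\varepsilon$, which is \eqref{eq-lip}. \qed

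\subsection{Proof of Proposition~\ref{prop-couple}}\label{app-couple}
Write $L=SR^2$.

\step{Step 1: the chain has the exact marginals.}
If $Z_k$ has the law of $J_{s_k}$, then $(Z_k,\xi_k)$ has the law of $(J_{s_k},x_1)$, by the definition of $\pi_{s_k}$. Hence $Z_{k+1}$ has the law of $J_{s_k}+hx_1=J_{s_{k+1}}$. The induction starts from $Z_0=z=J_0$.

\step{Step 2: the chain stays close to Euler's scheme.}
The difference $D_k=Z_k-U_k$ is a bounded $V$-valued random variable, since $D_0=0$ and all increments in \eqref{eq-schemes} have $V$-norm at most $hR$. We have
\[
D_{k+1}=\Big[D_k+h\big(M_{s_k}(Z_k)-M_{s_k}(U_k)\big)\Big]+h\big(\xi_k-M_{s_k}(Z_k)\big).
\]
The bracket is a function of $Z_0,\dots,Z_k$, and by \eqref{eq-lip} its norm is at most $(1+hL)\|D_k\|_V$. Given $Z_0,\dots,Z_k$, the last term has mean zero and mean squared norm at most $h^2R^2$. The cross term therefore has zero expectation, and
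\[
\bE\|D_{k+1}\|_V^2\le(1+hL)^2\,\bE\|D_k\|_V^2+h^2R^2.
\]
Iterating gives $\bE\|D_n\|_V^2\le nh^2R^2e^{2LS}$, as claimed. \qed

\subsection{Proof of Proposition~\ref{prop-main}}\label{app-main}
By Section~\ref{sec-ray}, the assertions for $t<1$ reduce to the corresponding ones for \eqref{eq-ray}. In case (a) these are Proposition~\ref{prop-gauss}. Steps 1 and 2 prove them in case (b), again with $L=SR^2$. Step 3 is needed only for the additional claim at $t=1$.

\step{Step 1: existence and uniqueness.}
Fix any $a\in H$. Since $M$ is Borel and bounded in $V$, a curve $Y$ solves \eqref{eq-ray} exactly when $W=Y-a$ is a continuous curve in $V$ with $W_s=\int_0^sM_r(a+W_r)\,\rd r$. By Proposition~\ref{prop-post}, the field $(s,w)\mapsto M_s(a+w)$ on $[0,S]\times V$ is continuous in $s$ and $L$-Lipschitz in $w$. The Picard--Lindel\"of theorem states that such a field on a Banach space has exactly one integral curve on $[0,S]$ from each point, and that this curve is $C^1$. This gives the unique solution $Y_s(a)$.

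\step{Step 2: the marginals.}
We recall why Euler's scheme $U_k(a)$, started at $a$, converges. Let $\omega$ be the modulus of continuity of $\dot W\colon[0,S]\to V$. The errors $\eta_k=\|U_k(a)-Y_{s_k}(a)\|_V$ satisfy $\eta_0=0$ and $\eta_{k+1}\le(1+hL)\eta_k+h\,\omega(h)$, so $\eta_n\le Se^{LS}\omega(S/n)\to0$.

Thus $Y_S$ is a pointwise limit of Borel maps, hence Borel, and $U_n\to Y_S(z)$ in $H$. For any bounded Lipschitz $f\colon H\to\bR$, bounded convergence and Proposition~\ref{prop-couple} give
\[
\bE f(Y_S(z))=\lim_{n\to\infty}\bE f(U_n)=\lim_{n\to\infty}\bE f(Z_n)=\bE f(J_S).
\]
Such functions determine a probability measure on $H$, so $\Law(Y_S(z))=\Law(J_S)$. Here $S>0$ is arbitrary, and solutions on different intervals agree by uniqueness. Hence $\Law(X_t)=\mu_t$ for every $t<1$.

\step{Step 3: the terminal time.}
In both cases, the marginal identity and conditional Jensen's inequality yield
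\[
\bE\int_0^1\|b_t(X_t)\|_H\,\rd t=\int_0^1\bE\|b_t(I_t)\|_H\,\rd t\le\int_0^1\bE\|\dot I_t\|_H\,\rd t<\infty.
\]
Almost surely, then, the integral in \eqref{eq-ode} converges at $t=1$ and defines $X_1=\lim_{t\uparrow1}X_t$. The law of $X_1$ is the weak limit of $\mu_t$, which is $\mu^*$ because $I_t\to x_1$. \qed

\begin{thebibliography}{99}

\bibitem{albergo}
M.~S. Albergo, N.~M. Boffi, and E.~Vanden-Eijnden.
Stochastic interpolants: A unifying framework for flows and diffusions.
arXiv:2303.08797, 2023.

\bibitem{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Birkh\"auser, second edition, 2008.

\bibitem{AT}
L.~Ambrosio and D.~Trevisan.
Well-posedness of Lagrangian flows and continuity equations in metric measure spaces.
\emph{Analysis \& PDE}, 7(5):1179--1234, 2014.

\bibitem{bogachev}
V.~I. Bogachev.
\emph{Gaussian Measures}.
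American Mathematical Society, 1998.

\bibitem{CSS}
G.~Cavagnari, G.~Savar\'e, and G.~E. Sodini.
Stochastic Euler schemes and dissipative evolutions in the space of probability measures.
arXiv:2505.20801, 2025.

\bibitem{CV}
Y.~Chen and E.~Vanden-Eijnden.
Scale-adaptive generative flows for multiscale scientific data.
arXiv:2509.02971, 2025.

\bibitem{karras}
T.~Karras, M.~Aittala, T.~Aila, and S.~Laine.
Elucidating the design space of diffusion-based generative models.
In \emph{NeurIPS}, 2022.

\bibitem{kerrigan}
G.~Kerrigan, G.~Migliorini, and P.~Smyth.
Functional flow matching.
In \emph{AISTATS}, 2024.

\bibitem{lipman}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le.
Flow matching for generative modeling.
In \emph{ICLR}, 2023.

\bibitem{liu}
X.~Liu, C.~Gong, and Q.~Liu.
Flow straight and fast: Learning to generate and transfer data with rectified flow.
In \emph{ICLR}, 2023.

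\bibitem{PMRW}
J.~Pidstrigach, Y.~Marzouk, S.~Reich, and S.~Wang.
Infinite-dimensional diffusion models.
\emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2302.10130.

\bibitem{RM}
H.~Robbins and S.~Monro.
A stochastic approximation method.
\emph{Annals of Mathematical Statistics}, 22(3):400--407, 1951.

\bibitem{TM}
N.~Shaul, U.~Singer, I.~Gat, and Y.~Lipman.
Transition matching: Scalable and flexible generative modeling.
arXiv:2506.23589, 2025.

\bibitem{shikhman}
L.~J. Shikhman.
Discretization and statistical consistency of functional flow matching.
arXiv:2608.04531, 2026.

\bibitem{ddim}
J.~Song, C.~Meng, and S.~Ermon.
Denoising diffusion implicit models.
In \emph{ICLR}, 2021.

\bibitem{ZS}
J.~Zhang and C.~Scott.
Flow straight and fast in Hilbert space: Functional rectified flow.
arXiv:2509.10384, 2025.

\end{thebibliography}

\end{document}
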